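# Tight Global Convergence Rates for FedNew, a Newton-Type Method for Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedNew (Elgabli et al., 2022) replaces the Newton direction by one ADMM pass per round, so that clients transmit neither gradients nor Hessians. Its convergence theorem states, under restrictive hypotheses, that the ADMM variables approach the regularized Newton direction. It gives no rate and does not show that the loss is minimized. We remove these hypotheses and prove that the unmodified algorithm converges globally on smooth convex problems, with fresh or stale Hessians. On $\mu$-strongly convex problems with condition number $\kappa$, tuned FedNew with fresh Hessians needs $O(T\log(1/\varepsilon))$ rounds, where

$$T=\kappa^{1/3}+\min\{\kappa^{1/2},(\sigma/\mu)^{2/3}\}+\min\{\delta/\mu,(L_*R/\mu)^{1/2}\}.$$

Here $\sigma$ measures how the Hessians differ between clients, $\delta$ and $L_*$ measure how they vary with the model, and $R$ measures the initial error. We prove that no constant choice of the parameters improves the order of any of the three terms. We also determine the exact convergence region on quadratics, and we extend the upper bounds to quantized FedNew.

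## 1 Introduction

A parameter server (PS) and $n$ clients wish to solve the federated learning (FL) problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),$$

where the convex, $L$-smooth loss $f_i$ is known only to client $i$. When $f$ is $\mu$-strongly convex, we write $\kappa=L/\mu$. FedNew [1] uses local curvature while sending one $d$-dimensional vector per client per round. We ask whether it minimizes $f$, and how many rounds the curvature saves.

### 1.1 First-order Methods

Distributed gradient descent takes $O(\kappa\log(1/\varepsilon))$ rounds. Nesterov's method takes $O(\sqrt\kappa\log(1/\varepsilon))$. In high dimension, this is optimal among methods that evaluate one gradient per round and move in the span of the gradients, even for identical quadratic losses [2].

The heavy-ball method [3] converges globally for suitable parameters [4], but Goujaud, Taylor and Dieuleveut [5] used cycles to show that it does not accelerate in general. When $L$, the Lipschitz constant of the Hessian and the initial gap are fixed, it can halve the gap in $O(\kappa^{3/4})$ steps [6].

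### 1.2 Second-order Methods and FedNew

FedNL [7] obtains fast local rates by uploading compressed Hessians. If the clients' Hessians differ by $\sigma\ge\mu$, accelerated proximal methods need $O(\sqrt{\sigma/\mu}\log(1/\varepsilon))$ rounds [8], matching the lower bound of [9]. Both approaches reveal the local gradients, which FedNew is designed to avoid.

Much less is known about FedNew. Theorem 1 of [1] concludes that the inner variables asymptotically track the solution of the inner problem. It rests on two additional hypotheses.

- The gradient $(\nabla^2f_i(x)+\alpha I)y-\nabla f_i(x)$ of the inner objective is assumed to change by at most a multiple of the change in $y$, even when $x$ changes too. Taking $y=0$ shows that $\nabla f_i$ is then constant on the region considered.
- The proof assumes that $\|y^k-y^{k-1}\|\le\|y^k-y^{\star k}\|$ along the trajectory, in the notation of Section 2.

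Global convergence, rates and the quantized variant are left open in [1]. Later work developed decentralized [10] and differentially private [11] versions. To our knowledge, no global rate has been proved for FedNew.

Our contributions are as follows.

(1) We prove the conclusion of [1, Theorem 1] without either hypothesis. We also prove $f(x^k)\to\min f$ and give global rates for convex and strongly convex problems (Theorem 1).

(2) We determine the best worst-case linear rate of FedNew up to an absolute constant (Theorems 2 and 4). For least squares with $\sigma\le\sqrt{\mu L}$, it takes $O(\kappa^{1/3}\log(1/\varepsilon))$ rounds, which is below the first-order lower bound. Our lower bound also shows that FedNew cannot in general match [8].

(3) We find the exact set of parameters for which FedNew converges on all quadratic problems (Theorem 3). Convergence for every $\alpha\ge0$, observed experimentally in [1], holds on this class exactly when $\rho\ge L$.

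(4) We show that quantized FedNew keeps the same rates with $O(\log(2d\kappa))$ bits per coordinate (Theorem 5).

## 2 The FedNew Framework

FedNew has a damping parameter $\alpha\ge0$ and a penalty $\rho>0$. Put $c=\alpha+\rho$ and $\gamma=\min\{\alpha,\rho\}$. The initial values $x^0,y^{-1},\lambda_i^{-1}$ are arbitrary, subject to $\sum_i\lambda_i^{-1}=0$.

Hessians are refreshed every $\tau\in\{1,2,\dots,\infty\}$ rounds. Let $\pi(k)=\tau\lfloor k/\tau\rfloor$, with $\pi(k)=0$ if $\tau=\infty$. Write $g_i^k=\nabla f_i(x^k)$ and $H_i^k=\nabla^2f_i(x^{\pi(k)})$.

### 2.1 Inner Level: A Single ADMM Pass

In round $k\ge0$, the clients and the PS compute

$$y_i^k=(H_i^k+cI)^{-1}(g_i^k-\lambda_i^{k-1}+\rho y^{k-1}),\tag{1}$$

$$y^k=\frac1n\sum_i y_i^k,\qquad \lambda_i^k=\lambda_i^{k-1}+\rho(y_i^k-y^k).\tag{2}$$

With $\bar H^k=\frac1n\sum_iH_i^k$, the exact solution of the inner problem is

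$$y^{\star k}=(\bar H^k+\alpha I)^{-1}\nabla f(x^k),\qquad \lambda_i^{\star k}=g_i^k-(H_i^k+\alpha I)y^{\star k}.$$

### 2.2 Outer Level: The Model Update

The PS then sets

$$x^{k+1}=x^k-y^k.\tag{3}$$

We stack client vectors and use the inner product $\langle U,W\rangle=\frac1n\sum_i\langle u_i,w_i\rangle$. A vector in $\mathbb R^d$ is identified with a constant stack. Constant stacks are orthogonal to stacks with mean zero.

Let $Y^k=(y_i^k)_i$, $Y^{-1}=y^{-1}$ and $r^k=Y^k-y^k$. Then $r^k$ and $\lambda^k$ have mean zero, and $\|Y^k\|^2=\|y^k\|^2+\|r^k\|^2$. Let $H^k=\operatorname{diag}(H_i^k)$, $B^k=H^k+\alpha I$ and $\|U\|_B^2=\langle U,BU\rangle$.

To cover quantization in the same analysis, we allow a residual in (1):

$$(H^k+cI)Y^k+\xi^k=g^k-\lambda^{k-1}+\rho y^{k-1},\qquad \|\xi^k\|\le\eta(\|Y^k\|+\|Y^{k-1}\|),\tag{4}$$

where $0\le\eta\le\gamma/32$. FedNew itself has $\eta=0$. Combining (2) and (4) gives

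$$g^k-\lambda^k=B^kY^k+\rho(y^k-y^{k-1})+\xi^k.\tag{5}$$

## 3 Convergence Analysis

We assume that each $f_i$ is $C^2$ with $0\preceq\nabla^2f_i\preceq LI$, and that $f$ attains its minimum $f^\star$ at a point $x^\star$. Let $\sigma\ge0$, $\delta\in[0,L]$ and $L_*\in(0,\infty]$ satisfy, for all $x\ne x'$ and all $i$,

$$S(x):=\frac1n\sum_i\big(\nabla^2f_i(x)-\nabla^2f(x)\big)^2\preceq\sigma^2I,$$

$$\|\nabla^2f_i(x)-\nabla^2f_i(x')\|\le\min\{\delta,L_*\|x-x'\|\}.$$

These conditions do not restrict the problem. Indeed,

$$S=\frac1n\sum_i(\nabla^2f_i)^2-(\nabla^2f)^2\preceq L\nabla^2f-(\nabla^2f)^2,\tag{6}$$

so $\sigma=L/2$, $\delta=L$ and $L_*=\infty$ are always valid. Throughout, $C$ denotes an absolute constant that may change from line to line.

Let $E>0$ be an upper bound on the initial error

$$E_0=f(x^0)-f^\star+\rho\|y^{-1}\|^2+\frac1c\|g^0-\lambda^{-1}\|^2,$$

and set $\theta=\min\{\delta,\,32\tau L_*\sqrt{E/\rho}\}$. We require $\alpha,\rho>0$ and

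$$\alpha\ge6\theta,\qquad \rho\ge2\theta,\qquad \rho\ge8\min\{L,\sigma^2/\alpha\}.\tag{7}$$

With $\sigma=L/2$, every pair with $\alpha\ge6L$ and $\rho\ge2L$ satisfies (7), for every start. The range in [1, Theorem 1] is $\rho\ge2L_q$ and $\alpha>2.5\rho+(8n+1)L_q^2/\rho$, where $L_q$ is the smoothness constant of the inner problem. For $L_q\ge L$, that range is contained in ours.

Our Lyapunov function is

$$V^k=f(x^{k+1})-f^\star+\frac\rho2\|y^k\|^2+\frac12\|r^k\|_{B^k}^2+\frac\eta2\big(3\|Y^k\|^2+\|Y^{k-1}\|^2\big).$$

The function gap and the term in $y^k$ form the familiar heavy-ball energy [3, 4]. The term in $r^k$ measures disagreement between clients in their local Hessian norms. The moving target $(y^{\star k},\lambda^{\star k})$ does not appear, so no hypothesis on its motion is needed.

Call round $k$ *accurate* if the following hold:

- **(A1)** $\|H_i^k-H_i^{k-1}\|\le\theta$ for all $i$. This is not required for $k=0$.
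- **(A2)** $\|\nabla^2f_i(x)-H_i^k\|\le\theta$ for all $i$ and all $x$ on the segment $[x^k,x^{k+1}]$.
- **(A3)** $\big\|\frac1n\sum_i\big(\nabla f_i(x^k-y_i^k)-g_i^k+H_i^ky_i^k\big)\big\|\le\theta\|Y^k\|$.

Three lemmas lead to the main theorem. Each assumes (7).

**Lemma 1.** If $k\ge1$ and rounds $k-1$ and $k$ are accurate, then

$$V^k\le V^{k-1}-\tfrac18\big(\alpha\|y^k\|^2+\rho\|r^k\|^2\big).$$

The proof is in Appendix A. This decrease keeps the steps short, and short steps keep the next round accurate.

**Lemma 2.** Every round is accurate, and $V^0\le8E$.

The proof is in Appendix B. To obtain a rate, define

$$\Gamma=\frac\rho\alpha+\frac{L+\alpha}\rho\ge2.$$

**Lemma 3.** Suppose that $V^k\le v$, where $v>0$, and that $f(x)-f^\star\le v$ implies $\|x-x^\star\|\le D$. Then $V^{k+K}\le v/2$ for every integer $K\ge C(\alpha D^2/v+\Gamma)$.

The proof is in Appendix C. We measure the inner error by

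$$G^k=\|Y^k-y^{\star k}\|^2+\|\lambda^k-\lambda^{\star k}\|^2.$$

The conclusion of [1, Theorem 1] is equivalent to $G^k\to0$.

**Theorem 1.** Under (7), the iterates of (2)–(4), and in particular those of FedNew, satisfy the following.

1. $f(x^k)\to f^\star$ and $\sum_kG^k<\infty$. Moreover, $G^k\le C'V^{k-2}$ for $k\ge2$, where $C'$ depends only on $\alpha,\rho,L$.
2. If $\{f\le f^\star+8E\}$ lies within distance $D$ of $x^\star$ and $0<\varepsilon\le E$, then $f(x^{k+1})-f^\star\le V^k\le\varepsilon$ for all
$$k\ge C\Big(\frac{\alpha D^2}{\varepsilon}+\Gamma\log\frac{8E}\varepsilon\Big).$$
3. If $f$ is $\mu$-strongly convex, then
$$f(x^{k+1})-f^\star\le V^k\le16E\exp\Big(-\frac{k}{C(\alpha/\mu+\Gamma)}\Big).$$

The proof is in Appendix D. Part 3 needs strong convexity only of the average $f$. We now tune the parameters. For $R>0$, let

$$T_\tau=\kappa^{1/3}+\min\Big\{\kappa^{1/2},\Big(\frac\sigma\mu\Big)^{2/3}\Big\}+\min\Big\{\frac\delta\mu,\Big(\frac{\tau L_*R}\mu\Big)^{1/2}\Big\}.$$

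**Theorem 2.** Let $f$ be $\mu$-strongly convex, and take $\alpha=36\mu T_\tau$ and $\rho=36\mu T_\tau^2$. From every start with $E_0\le\mu R^2$,

$$\frac\mu2\|x^{k+1}-x^\star\|^2\le f(x^{k+1})-f^\star\le V^k\le16\mu R^2e^{-k/(CT_\tau)}.$$

*Proof.* Write $T=T_\tau\ge1$ and take $E=\mu R^2$. Either $\delta\le\mu T$ or $\tau L_*R\le\mu T^2$. Hence

$$\theta=\min\Big\{\delta,\frac{16\tau L_*R}{3T}\Big\}\le6\mu T,$$

which gives the first two conditions in (7). Either $T^2\ge\kappa$ or $\mu^2T^3\ge\sigma^2$, which gives the third. Finally, $\alpha/\mu+\Gamma\le C(T+\kappa/T^2)\le CT$, because $T^3\ge\kappa$. Apply Theorem 1. ∎

For the start $y^{-1}=0$, $\lambda^{-1}=0$, one may take $R^2=(f(x^0)-f^\star)/\mu+\|g^0\|^2/\mu^2$.

For least squares, $\delta=0$, so $T_\tau\le2\sqrt\kappa$ however heterogeneous the clients are. If also $\sigma/\mu=o(\kappa^{3/4})$, then $T_\tau=o(\sqrt\kappa)$. For nonquadratic losses with $L$, $L_*$ and $E$ fixed, the term $(L_*R/\mu)^{1/2}$ has the $\kappa^{3/4}$ scaling found for heavy ball in [6].

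## 4 Tightness Analysis

This section concerns unquantized FedNew, and $\alpha=0$ is allowed. We first determine exactly when it converges on quadratics.

**Theorem 3.** Consider all quadratic problems, for all $n$ and $d$, with $0\preceq\nabla^2f_i\preceq LI$ and $\nabla^2f\succ0$. FedNew converges to $x^\star$ on all of them, from every start, if and only if one of the following holds:

- $\alpha=0$ and $\rho\ge L$;
- $\alpha>0$ and
$$L(\rho^2-\alpha\rho-\alpha^2)<\rho^3+\alpha^2(\alpha+2\rho)+2\rho\sqrt{\alpha\rho c(c+L)}.\tag{8}$$

In these cases convergence is linear. Otherwise, there are a problem with $n=d=2$ and a start for which $x^k\not\to x^\star$ and $G^k\not\to0$.

The proof is in Appendix E. The region contains every pair with $\rho\ge L$. Since the right side of (8) grows like $\sqrt L$, a pair works for every $L$ exactly when

$$\rho\le\frac{1+\sqrt5}2\,\alpha.$$

Next we show that the tuning in Theorem 2 is optimal up to a constant.

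**Theorem 4.** Fix $0<\mu<L$, $\sigma>0$, $\delta\in[0,L]$, $L_*\in(0,\infty]$ and $R>0$. Let $\alpha\ge0$, $\rho>0$, $\tau$ and $T\ge1$ be arbitrary. Suppose that FedNew satisfies

$$\limsup_{k\to\infty}\|x^k-x^\star\|^{1/k}\le1-\frac1T\tag{9}$$

on every problem with these constants and $n=d=2$, from every start with $E_0\le\mu R^2$. Then $T\ge T_1/C$.

The proof is in Appendix F. The first two terms of $T_1$ come from quadratics. The third comes from adapting the polygonal cycles of [5], and it uses a start with $y^{-1}\ne0$, which [1] permits. Theorems 2 and 4 match for $\tau=1$. When $L_*=\infty$, they match for every $\tau$.

## 5 Quantized FedNew

In Q-FedNew [1], client $i$ computes the right side of (1), which we now call $\tilde y_i^k$. It quantizes the difference between $\tilde y_i^k$ and its previous decoded message $y_i^{k-1}$.

We use the range $\Delta_i^k=\|\tilde y_i^k-y_i^{k-1}\|_\infty$. Each coordinate of the difference is rounded to an adjacent point of the uniform $2^b$-point grid on $[-\Delta_i^k,\Delta_i^k]$. The client sends $bd$ bits and the scalar $\Delta_i^k$. Both the PS and the client use the decoded vector $y_i^k$ in (2), which keeps the mean of $\lambda^k$ equal to zero.

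**Theorem 5.** If $2^b-1\ge128\sqrt d\,(L+c)/\gamma$, then Theorems 1 and 2 hold for Q-FedNew, for every outcome of the rounding. For the tuning of Theorem 2, $b=\lceil\log_2(1+640\kappa\sqrt d)\rceil$ suffices.

*Proof.* Put $\omega=2\sqrt d/(2^b-1)\le1/2$. The rounding error satisfies

$$\|\tilde Y^k-Y^k\|\le\omega\|\tilde Y^k-Y^{k-1}\|\le\omega\|\tilde Y^k-Y^k\|+\omega\|Y^k-Y^{k-1}\|.$$

Thus $\|\tilde Y^k-Y^k\|\le2\omega(\|Y^k\|+\|Y^{k-1}\|)$. It follows that (4) holds with $\xi^k=(H^k+cI)(\tilde Y^k-Y^k)$ and $\eta=2\omega(L+c)\le\gamma/32$. For the tuning of Theorem 2, $(L+c)/\gamma\le\kappa+1+T_\tau\le5\kappa$. ∎

## 6 Conclusion and Future Work

One ADMM pass per round is enough for FedNew to minimize smooth convex losses globally, including with stale Hessians and quantized messages. With fresh Hessians and the best constant parameters, its worst-case linear rate is $1-\Theta(1/T_1)$. It improves on first-order methods when the clients' Hessians are similar and vary slowly.

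We have not determined the sharp dependence on $\tau$ when $L_*<\infty$, or whether the third term of $T_1$ is necessary when $y^{-1}=0$. The lower bound also leaves open what time-varying parameters can achieve.

# Appendices

## A Proof of Lemma 1

In this proof, $y,r,H$ stand for $y^k,r^k,H^k$.

**Coupling term.** Since $r$ has mean zero,

$$|\langle r,Hy\rangle|=\Big|\frac1n\sum_i\langle r_i,(H_i-\bar H)y\rangle\Big|\le\|r\|\sqrt{y^\top Sy},\qquad S=S(x^{\pi(k)}).$$

If $\rho\ge8L$, then (6) gives $S\preceq\frac\rho8\bar H$. Otherwise (7) gives $S\preceq\frac{\rho\alpha}8I$. In both cases,

$$2|\langle r,Hy\rangle|\le\frac\rho4\|r\|^2+\frac4\rho y^\top Sy\le\frac\rho4\|r\|^2+\frac12\|y\|_H^2+\frac\alpha2\|y\|^2.\tag{10}$$

This holds in every round, whether or not it is accurate.

**Model update.** By (A2),

$$f(x^{k+1})-f(x^k)\le-\langle g^k,y\rangle+\frac12\|y\|_H^2+\frac\theta2\|y\|^2.$$

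Substitute (5) and use $\langle\lambda^k,y\rangle=0$. With $P^k=f(x^{k+1})+\frac\rho2\|y^k\|^2$, we obtain

$$P^k-P^{k-1}\le-\frac12\|y\|_H^2-\Big(\alpha-\frac\theta2\Big)\|y\|^2-\frac\rho2\|y-y^{k-1}\|^2-\langle r,Hy\rangle-\langle\xi^k,y\rangle.\tag{11}$$

**Disagreement.** Let $e^{k-1}=g^k-g^{k-1}+H^{k-1}y^{k-1}$. By (A2) for round $k-1$, we have $\|e^{k-1}\|\le\theta\|y^{k-1}\|$. Subtract (5) for round $k-1$ from (5) for round $k$, and take the inner product with $r$. Constant stacks drop out and $\lambda^k-\lambda^{k-1}=\rho r$, so

$$\langle r,B^kr-B^{k-1}r^{k-1}\rangle=-\rho\|r\|^2-\langle r,Hy\rangle+\langle r,e^{k-1}-\xi^k+\xi^{k-1}\rangle.$$

Put $Q^k=\frac12\|r^k\|_{B^k}^2$. Since $B^{k-1}\succeq0$, condition (A1) gives

$$\langle r,B^{k-1}r^{k-1}\rangle\le\frac12\|r\|_{B^{k-1}}^2+Q^{k-1}\le Q^k+Q^{k-1}+\frac\theta2\|r\|^2.$$

Also,

$$\langle r,e^{k-1}\rangle\le\frac\theta2\|r\|^2+\theta\|y\|^2+\theta\|y-y^{k-1}\|^2.$$

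Therefore

$$Q^k-Q^{k-1}\le-(\rho-\theta)\|r\|^2+\theta\|y\|^2+\theta\|y-y^{k-1}\|^2-\langle r,Hy\rangle+\langle r,\xi^{k-1}-\xi^k\rangle.\tag{12}$$

**Combining the estimates.** Add (11) and (12), and apply (10). Since $\alpha\ge6\theta$ and $\rho\ge2\theta$,

$$(P^k+Q^k)-(P^{k-1}+Q^{k-1})\le-\frac\alpha4\|y\|^2-\frac\rho4\|r\|^2-\langle\xi^k,Y^k\rangle+\langle\xi^{k-1},r\rangle.$$

By (4), the last two terms sum to at most

$$\eta\|Y^k\|\big(\|Y^k\|+2\|Y^{k-1}\|+\|Y^{k-2}\|\big)\le\eta\Big(\frac52\|Y^k\|^2+\|Y^{k-1}\|^2+\frac12\|Y^{k-2}\|^2\Big).$$

The $\eta$-term of $V$ changes by $\eta\big(\frac32\|Y^k\|^2-\|Y^{k-1}\|^2-\frac12\|Y^{k-2}\|^2\big)$. These two contributions total

$$4\eta\|Y^k\|^2\le\tfrac18\big(\alpha\|y\|^2+\rho\|r\|^2\big),$$

which proves the lemma. ∎

## B Proof of Lemma 2

Put $m=\sqrt{E/\rho}$. Note that $\|Y^{-1}\|\le m$ and $\eta\le c/64$.

**Short steps are accurate.** Suppose that $\|Y^j\|\le8m$ for all $j<k$. We claim that (A1) holds in round $k$, and that (A2) and (A3) hold if also $\|Y^k\|\le32m$.

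If $\theta=\delta$, this follows from the definition of $\delta$. Otherwise $\theta=32\tau L_*m$, and

$$\|x^{\pi(k)}-x^{\pi(k-1)}\|\le8\tau m\quad(k\ge1),\qquad \|x^k-x^{\pi(k)}\|\le8(\tau-1)m.$$

The first bound gives (A1), and the second gives (A2). The left side of (A3) is at most

$$\frac{L_*}n\sum_i\Big(8(\tau-1)m\|y_i^k\|+\frac12\|y_i^k\|^2\Big)\le L_*\Big(8(\tau-1)m+\frac12\|Y^k\|\Big)\|Y^k\|\le\theta\|Y^k\|.$$

This proves the claim.

**Round zero.** Let $N=\|Y^0\|_{H^0+cI}$, so that $\|Y^0\|\le N/\sqrt c$. The definition of $E_0$ gives $\|g^0-\lambda^{-1}\|+\rho\|y^{-1}\|\le\sqrt{2cE}$. Taking the inner product of (4) with $Y^0$ yields

$$N\le\Big(\sqrt2+\frac1{32}\Big)\sqrt E+\frac N{64}.$$

Hence $N\le\frac32\sqrt E$ and $\|Y^0\|\le\frac32m$. By the claim, round zero is accurate.

We have $\|\nabla f(x^0)\|\le\|g^0-\lambda^{-1}\|\le\sqrt{cE}$. Thus (A2) gives

$$f(x^1)-f^\star\le E+\sqrt E\,N+\frac12\|y^0\|_{H^0}^2+\frac\theta2\|y^0\|^2.$$

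Expanding $\|Y^0\|_{H^0}^2$ and applying (10) gives $\frac12\|y^0\|_{H^0}^2+\|r^0\|_{H^0}^2\le N^2$. The remaining terms in the bound on $V^0$ are

$$\frac{\theta+\rho}2\|y^0\|^2+\frac\alpha2\|r^0\|^2+\frac{3\eta}2\|Y^0\|^2+\frac\eta2\|y^{-1}\|^2\le N^2+\frac E{64}.$$

Consequently $V^0\le E+\sqrt E\,N+2N^2+E/64\le8E$.

**Induction.** Let $k\ge1$. Suppose that all earlier rounds are accurate and that $\|Y^j\|\le8m$ for $j<k$. Combining (4) with (5) for round $k-1$ gives

$$(H^k+cI)Y^k=B^{k-1}r^{k-1}+(\alpha+2\rho)y^{k-1}-\rho y^{k-2}+e^{k-1}+\xi^{k-1}-\xi^k.$$

Condition (A1) holds by the claim, so $\|(H^k+cI)^{-1}B^{k-1}\|\le1+\theta/c\le3/2$. Also $\alpha+2\rho+\theta\le2c$, and $\frac32\|r^{k-1}\|+2\|y^{k-1}\|\le\frac52\|Y^{k-1}\|$. Therefore

$$\|Y^k\|\le\Big(\frac52+1+\frac3{64}\Big)8m+\frac1{64}\|Y^k\|.$$

It follows that $\|Y^k\|\le32m$, so round $k$ is accurate. Lemma 1 now applies through round $k$ and gives

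$$\rho\|Y^k\|^2\le2V^k+8(V^{k-1}-V^k)\le8V^0\le64E.$$

Thus $\|Y^k\|\le8m$, which completes the induction. ∎

## C Proof of Lemma 3

Sums over $j$ run from $k+1$ to $k+K$. Put $u^j=x^{j+1}-x^\star$, so that $y^j=u^{j-1}-u^j$. By Lemmas 1 and 2, for all $j\ge k$,

$$\|u^j\|\le D,\qquad\rho\|y^j\|^2\le2v,\qquad\eta\|Y^j\|^2\le v.\tag{13}$$

The same lemmas give

$$\gamma\sum_j\|Y^j\|^2\le\sum_j\big(\alpha\|y^j\|^2+\rho\|r^j\|^2\big)\le8v.\tag{14}$$

Let $z_i=x^j-y_i^j=x^{j+1}-r_i^j$. Smoothness and convexity of $f_i$ at $z_i$ give

$$f_i(x^{j+1})-f_i(x^\star)\le\langle\nabla f_i(z_i),u^j\rangle+\frac L2\|r_i^j\|^2.$$

Average over $i$, and use (A3) and the mean of (5). This gives

$$f(x^{j+1})-f^\star\le\langle\alpha y^j+\rho(y^j-y^{j-1})+q^j,u^j\rangle+\frac L2\|r^j\|^2,\tag{15}$$

for a vector $q^j$ with $\|q^j\|\le(\theta+\eta)\|Y^j\|+\eta\|Y^{j-1}\|$. We sum the three parts of the inner product separately.

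First, $\langle y^j,u^j\rangle\le\frac12(\|u^{j-1}\|^2-\|u^j\|^2)$, so

$$\alpha\sum_j\langle y^j,u^j\rangle\le\frac{\alpha D^2}2.$$

Second,

$$\langle y^j-y^{j-1},u^j\rangle=\langle y^j,u^j\rangle-\langle y^{j-1},u^{j-1}\rangle+\langle y^{j-1},y^j\rangle.$$

By (13), (14) and $D\sqrt{\rho v}\le\alpha D^2+\rho v/\alpha$,

$$\rho\sum_j\langle y^j-y^{j-1},u^j\rangle\le2D\sqrt{2\rho v}+2v+\frac{8\rho v}\alpha\le C(\alpha D^2+\Gamma v).$$

Third, $\theta+\eta\le\gamma$, so (13) and (14) give $\sum_j\|q^j\|^2\le C\gamma v\le C\alpha v$. Hence

$$\sum_j\langle q^j,u^j\rangle\le CD\sqrt{K\alpha v}.$$

The last term of (15) and the quadratic terms of $V^j$ sum to at most $C\Gamma v$, by (13), (14) and $B^j\preceq(L+\alpha)I$. Since $V^j$ is nonincreasing,

$$KV^{k+K}\le\sum_jV^j\le C\big(\alpha D^2+\Gamma v+D\sqrt{K\alpha v}\big).$$

The right side is at most $Kv/2$ once $K$ exceeds a sufficiently large absolute multiple of $\alpha D^2/v+\Gamma$. ∎

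## D Proof of Theorem 1

**Part 1.** Lemmas 1 and 2 give $\sum_k\|Y^k\|^2<\infty$ and

$$\|Y^k\|^2+\|Y^{k-1}\|^2\le8V^{k-2}/\gamma\qquad(k\ge2).$$

Taking the mean of (5) shows that $\|\nabla f(x^k)\|\le C'(\|Y^k\|+\|Y^{k-1}\|)$. We also have $\|y^{\star k}\|\le\|\nabla f(x^k)\|/\alpha$ and

$$\lambda^k-\lambda^{\star k}=B^k(y^{\star k}-Y^k)-\rho(y^k-y^{k-1})-\xi^k.$$

After enlarging $C'$, we get $G^k\le C'(\|Y^k\|^2+\|Y^{k-1}\|^2)$. This proves both assertions about $G^k$.

The gradients are square summable, so $\liminf_k\sqrt k\,\|\nabla f(x^k)\|=0$. The steps are square summable, so $\|x^k-x^\star\|=O(\sqrt k)$. Convexity then gives $\liminf_k(f(x^k)-f^\star)=0$. The quadratic terms of $V^k$ tend to zero and $V^k$ is nonincreasing. Hence $V^k\to0$ and $f(x^k)\to f^\star$.

**Part 2.** Apply Lemma 3 successively with $v=8E,4E,2E,\dots$, for as long as $v>\varepsilon$. There are $O(\log(8E/\varepsilon))$ stages, and the values of $1/v$ sum to at most $2/\varepsilon$.

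**Part 3.** Strong convexity allows $D^2=2v/\mu$ in Lemma 3. The bound on $V^k$ starts at $8E$ and therefore halves every $C(\alpha/\mu+\Gamma)$ rounds. ∎

## E Proof of Theorem 3

**Eigenvalue equation.** On a quadratic problem, $H^k=H$ is constant. Let $g^\star=(\nabla f_i(x^\star))_i$. FedNew is a linear iteration in the state $(x^k-x^\star,y^{k-1},\lambda^{k-1}-g^\star)$, whose last component has mean zero.

The number $1$ is not an eigenvalue. Indeed, a fixed state $(x,y,\lambda)$ has $y=0$, $r=0$ and $Hx=\lambda$. Taking means gives $\bar Hx=0$, so the state is zero.

For $z\notin\{0,1\}$, put $u=1-1/z$. Consider a complex trajectory $x^k-x^\star=z^kx$, $Y^k=z^k(y+r)$, $\lambda^k-g^\star=z^k\lambda$. Let $v=x-y-r$, with mean $\bar v$ and mean-zero part $v^\perp$. Equations (2) and (3) say that

$$\bar v=zx,\qquad y=-u\bar v,\qquad r=-v^\perp,\qquad\lambda=\rho r/u.$$

By (5), $z$ is therefore an eigenvalue if and only if some $v\ne0$ satisfies

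$$Hv=-a\bar v-bv^\perp,\qquad a=\alpha u+\rho u^2,\quad b=\alpha+\rho/u.\tag{16}$$

**Eigenvalues on the unit circle.** Let $|z|=1$ and $z\ne1$. Then $s:=|u|^2=2\operatorname{Re}u\in(0,4]$. If $z=-1$, then $a,b>0$, and (16) contradicts $H\succeq0$. Otherwise $\operatorname{Im}u\ne0$, and

$$\operatorname{Im}a=(\alpha+\rho s)\operatorname{Im}u,\qquad \operatorname{Im}b=-\frac\rho s\operatorname{Im}u,$$

$$\operatorname{Re}a=s\Big(\frac\alpha2-\rho+\frac{\rho s}2\Big),\qquad\operatorname{Re}b=\alpha+\frac\rho2.$$

The Hermitian product $\langle v,Hv\rangle$ is real. We can therefore scale $v$ so that $\|\bar v\|^2=\rho/s$ and $\|v^\perp\|^2=\alpha+\rho s$. Then $\langle v,Hv\rangle=h$ and $\|Hv\|^2=p+q$, where

$$\begin{aligned}
h&=-a\rho/s-b(\alpha+\rho s)=\rho^2-\alpha\rho-\alpha^2-\rho cs,\\
p&=|a|^2\rho/s=\rho(\alpha^2+\rho cs),\\
q&=|b|^2(\alpha+\rho s)=(\alpha c+\rho^2/s)(\alpha+\rho s).
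\end{aligned}\tag{17}$$

Since $H^2\preceq LH$, we must have $p+q\le Lh$. This is equivalent to

$$\rho^3+\alpha^2(\alpha+2\rho)+\rho c(c+L)s+\frac{\alpha\rho^2}s\le L(\rho^2-\alpha\rho-\alpha^2).\tag{18}$$

For $\alpha>0$, minimizing over $s$ shows that (18) has a solution $s>0$ exactly when (8) fails. For $\alpha=0$, it has one exactly when $\rho<L$.

**Sufficiency.** Suppose that (18) has no solution $s>0$. Then no problem in the class has an eigenvalue on the unit circle.

For $H=LI$, equation (16) shows that every nonzero eigenvalue is either $1-\rho/(L+c)$ or a root of

$$(L+c)z^2-(c+\rho)z+\rho.$$

This polynomial is positive at $\pm1$, and the product of its roots lies in $(0,1)$. So the spectral radius is below one.

For a general $H$, the path $(1-t)H+tLI$, $t\in[0,1]$, stays in the class. Along it, the spectral radius is continuous and never equals one. It is therefore below one at $t=0$, which gives linear convergence.

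**Necessity.** Take any $s>0$ for which $h>0$ in (17). Then $s<1$, so there is a nonreal $z$ with $|z|=1$ and $|1-1/z|^2=s$. Give two clients the losses $\frac12x^\top H_\pm x$, where

$$H_\pm=\frac{w_\pm w_\pm^\top}h,\qquad w_\pm=(\sqrt p,\pm\sqrt q)^\top.$$

These matrices satisfy

$$\|H_\pm\|=\frac{p+q}h,\qquad\bar H=\frac1h\operatorname{diag}(p,q),\qquad S=\frac{pq}{h^2}I.\tag{19}$$

Let $v_\pm=-(\sqrt p/a,\pm\sqrt q/b)^\top$. The right side of (16) is then $(w_+,w_-)$. Moreover, $w_\pm^\top v_\pm=-p/a-q/b=h$, by conjugating the first line of (17). Hence (16) holds.

Both $\bar v$ and $v^\perp$ are nonzero, and $z$ is nonreal with modulus one. The real part of the corresponding trajectory thus has $x^k\not\to x^\star$ and $r^k\not\to0$. Since $G^k\ge\|r^k\|^2$, also $G^k\not\to0$.

If $s$ solves (18), then $h>0$ and $\|H_\pm\|\le L$, so this problem belongs to the class. ∎

## F Proof of Theorem 4

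Put $\nu=\alpha+\mu$. On a quadratic problem, any trajectory can be scaled about the solution so that $E_0\le\mu R^2$. Thus (9) forces $|z|\le1-1/T$ whenever (16) has a solution with $\bar v\ne0$. Let $\epsilon\le1/10$ be a sufficiently small positive absolute constant.

**Step 1: upper bounds on the parameters.** Take $H=\mu I$ and $v^\perp=0$. Equation (16) becomes

$$\chi(z):=(\mu+c)z^2-(c+\rho)z+\rho=0.$$

Both roots $z_1,z_2$ must satisfy $|1-z_j|\ge1/T$. We have

$$\mu=\chi(1)=(\mu+c)(1-z_1)(1-z_2),\qquad \frac{\alpha+2\mu}\mu=\frac{\chi'(1)}{\chi(1)}=\frac1{1-z_1}+\frac1{1-z_2}.$$

Consequently,

$$\nu+\rho\le\mu T^2,\qquad\nu\le2\mu T.\tag{20}$$

**Step 2: the term $\kappa^{1/3}$.** Take $H_\pm=(L-t\pm t)I$. This problem is admissible for small $t>0$. As $t\to0$, one of its eigenvalues tends to $1-\rho/(L+c)\in(0,1)$, which is an eigenvalue for $t=0$.

The corresponding $v$ has $\bar v\ne0$. Otherwise $v_-=-v_+$, and the mean of (16) gives $tv_+=0$, so $v=0$. Letting $t\to0$ yields $\rho/(L+c)\ge1/T$. Together with (20), this gives

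$$\rho\ge L/T,\qquad T\ge\kappa^{1/3}.\tag{21}$$

**Step 3: the similarity term.** Suppose that $T\le\epsilon\min\{\kappa^{1/2},(\sigma/\mu)^{2/3}\}$. Set $s=\nu/\rho$. By (20) and (21), $s\le2\epsilon^2\le1/50$. Since $\alpha\le s\rho$, equations (17) give

$$\rho^2/2\le h\le\rho^2,\qquad\rho^3s\le p\le2\rho^3s,\qquad\rho^3\le q\le3\rho^3.$$

By (19) and (20), the two-client problem of Appendix E satisfies

$$\bar H\succeq\rho sI\succeq\mu I,\qquad\|H_\pm\|\le7\rho\le L,\qquad\|S\|\le24\nu\rho\le48\mu^2T^3\le\sigma^2.$$

It is admissible and has a trajectory that does not converge to $x^\star$. This contradicts (9).

**Step 4: the curvature term.** Suppose that $T\le\epsilon\min\{\delta/\mu,(L_*R/\mu)^{1/2}\}$. Then $T\le\kappa$, so (21) gives $\rho\ge\mu$ and $\nu\le c$. We construct a cycle for identical clients, using the polygon and smoothing method of [5].

*The polygon.* Identify $\mathbb R^2$ with $\mathbb C$. If $4\rho<5\nu$, let $N=2$. Otherwise, let $N\ge2$ be the largest integer with $4\rho\sin^2(\pi/N)\ge5\nu$. Define

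$$\zeta=e^{2\pi\mathrm i/N},\qquad\ell=|1-\zeta|,\qquad w=\nu(1-\zeta)+\rho\ell^2-\mu.$$

Since $\sin(\pi/N)\le\frac32\sin(\pi/(N+1))$, the choice of $N$ and (20) give

$$\rho\ell^2\le12\nu,\qquad|w|\le15\nu,\qquad\nu/\ell^2\le\nu+\rho\le\mu T^2.\tag{22}$$

For $0<j<N$, put $\ell_j=|1-\zeta^j|\ge\ell$. We claim that

$$\operatorname{Re}\big(w(1-\zeta^j)\big)\ge\frac\nu2\ell_j^2.\tag{23}$$

If $N=2$, the left side is $2w\ge2\nu$. Otherwise $\rho\ell^2\ge5\nu$, and the left side is at least

$$\tfrac12(\rho\ell^2-\mu)\ell_j^2-\nu\ell\ell_j\ge\nu\ell_j^2.$$

*The loss.* Let $\mathcal K=\operatorname{conv}\{w\zeta^j:0\le j<N\}$ and

$$\phi_0(x)=\max_{g\in\mathcal K}\Big\{\langle g,x\rangle-\frac{|g|^2}{900\nu}\Big\}.$$

This function is convex, $450\nu$-smooth and invariant under rotation by $\zeta$. Its gradient is the projection of $450\nu x$ onto $\mathcal K$. If $|x-1|\le\ell/60$, then (22) and (23) give

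$$\Big\langle x-\frac w{450\nu},\,w-w\zeta^j\Big\rangle\ge\frac\nu2\ell_j^2-\frac{|w|^2\ell_j^2}{900\nu}-\frac{|w|\ell\ell_j}{60}\ge0$$

for $0<j<N$. By the characterization of projections, $\nabla\phi_0=w$ on this disc.

Convolve $\phi_0$ with a fixed smooth radial probability density, rescaled to have support radius $\ell/120$. The resulting function $\phi$ is still invariant under rotation by $\zeta$. It satisfies $0\preceq\nabla^2\phi\preceq450\nu I$ and $|\nabla\phi|\le15\nu$, and its Hessian is $(C\nu/\ell)$-Lipschitz. Near each $\zeta^j$, its gradient is the constant $w\zeta^j$.

Give both clients the loss

$$f(x)=\frac\mu2|x|^2+t^2\phi(x/t),\qquad t^2=\frac{\mu R^2}{300\nu}.$$

Here $S=0$, and symmetry gives $x^\star=0$. The eigenvalues of the Hessian lie in $[\mu,\mu+450\nu]$. For small $\epsilon$, (20) gives $\mu+450\nu\le901\mu T\le\delta\le L$. By (20) and (22), the Lipschitz constant of the Hessian is at most

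$$\frac{C\nu}{\ell t}\le\frac{C\nu T}R\le\frac{C\mu T^2}R\le L_*$$

for small $\epsilon$. The problem is therefore admissible.

*The cycle.* Set $x^k=t\zeta^k$, $y_i^k=y^k=t(1-\zeta)\zeta^k$ and $\lambda_i^k=0$. The Hessian is $\mu I$ at every $x^k$, so the refresh period plays no role. Moreover,

$$\nabla f(x^k)=t(\mu+w)\zeta^k=\nu y^k+\rho(y^k-y^{k-1}).$$

Thus (2), (3) and (5) hold, and this is a FedNew trajectory. Its initial error satisfies

$$E_0\le\Big(\frac\mu2+15\nu\Big)t^2+12\nu t^2+\frac{(16\nu t)^2}c\le300\nu t^2=\mu R^2.$$

Yet $|x^k-x^\star|=t$ for every $k$, which contradicts (9).

Steps 2–4 show that $T$ is at least $\epsilon$ times each of the three terms of $T_1$. Hence $T\ge\epsilon T_1/3$. ∎
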